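# A Short Proof of the Characterization of Least Favorable Pairs, Finite Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two 2-monotone capacities on a finite set, we give a short, self-contained proof that least favorable pairs exist and are exactly the minimizers of the divergence generated by any real-valued strictly convex function on $[0,1]$. A pair and its likelihood ratio are obtained together, by differentiating a sum of harmonic means. The description of all least favorable pairs follows. Points of probability zero are allowed throughout.

**Keywords.** 2-monotone capacities, least favorable pairs, Huber-Strassen theory, Brier score.

## 1 Introduction

Huber and Strassen [8] proved that testing between two hypotheses given by 2-alternating capacities reduces to testing between two probability measures, a least favorable pair. They also characterized such pairs as minimizers of convex functionals. Bednarski [1] later obtained the reduction from the existence of least informative binary experiments. For finite spaces, Bronevich [2] proved existence (Proposition 4 there), described all least favorable pairs (Corollary 2) and proved the characterization by functionals (Theorem 1). The difficulty of that theorem lies in existence. In [2] one studies the lattice of optimal tests, recovers a likelihood ratio from it, conditions the capacities on the blocks of a chain, applies a sandwich theorem on the blocks and assembles the pieces.

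Related results are known in submodular optimization. Fujishige [4] treated the case of one additive capacity by quadratic minimization. Chan and Ma [3] treat two capacities, assuming that the submodular one is strictly monotone. They show that a pair minimizes a strictly convex divergence iff the level sets of its likelihood ratio are tight. Their proof lifts the problem to distributions on permutations and improves these by adjacent transpositions.

In this paper we prove the three results of [2] named above, without additional assumptions. We maximize a slightly shifted form of $\sum_x P_0(x)P_1(x)/(P_0(x)+P_1(x))$ and read the least favorable property off the first derivative. The proof of the characterization consists of formula (3), Lemma 1, Proposition 1 and Theorem 1. It uses no lattice of tests, conditioning, sandwich theorem or minimax theorem. Earlier uses of its ingredients are credited where they appear.

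## 2 Technical preliminaries

Let $X$ be a finite nonempty set. A *capacity* is a monotone function $\mu:2^X\to[0,1]$ with $\mu(\varnothing)=0$ and $\mu(X)=1$. Its dual is $\mu^d(A)=1-\mu(A^c)$. The capacity $\mu$ is *2-monotone* iff $v=\mu^d$ is *2-alternating*, that is,

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B)\qquad\text{for all }A,B\subseteq X. \tag{1}$$

The set $core(\mu)$ consists of the probability measures $P\ge\mu$, or equivalently $P\le\mu^d$. It is convex and compact. We identify a measure with its mass function and write $P(x)$ for $P(\{x\})$.

The following lemma is the classical greedy construction of Edmonds [5] and Shapley [11]. We include its proof.

**Lemma 1.** *Let $\mu$ be 2-monotone, $v=\mu^d$ and $g:X\to\mathbb R$. Then $core(\mu)\neq\varnothing$. If $Q$ maximizes $\sum_x g(x)P(x)$ over $P\in core(\mu)$, then $Q(A)=v(A)$ for every set $A$ of the form $\{g>s\}$ or $\{g\ge s\}$.*

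**Proof.** Number the points so that $g(x_1)\ge\dots\ge g(x_n)$. Put $S_k=\{x_1,\dots,x_k\}$, $S_0=\varnothing$, and define a probability measure by $R(x_k)=v(S_k)-v(S_{k-1})$. If $x_k\in A$, then (1) gives $R(x_k)\le v(A\cap S_k)-v(A\cap S_{k-1})$. Summing over $x_k\in A$ gives $R(A)\le v(A)$, so $R\in core(\mu)$. By maximality of $Q$ and summation by parts,

$$0\le\sum_x g(x)\bigl(Q(x)-R(x)\bigr)=\sum_{k=1}^{n-1}\bigl(g(x_k)-g(x_{k+1})\bigr)\bigl(Q(S_k)-v(S_k)\bigr).$$

No term on the right is positive, so all of them vanish. Hence $Q(S_k)=v(S_k)$ whenever $g(x_k)>g(x_{k+1})$. This covers all the sets in question except $\varnothing$ and $X$, for which the claim is trivial. ∎

## 3 Least favorable pairs, finite case

From now on $\mu_0,\mu_1$ are 2-monotone capacities on $X$. We put $v_i=\mu_i^d$, $v=(v_0,v_1)$ and $\mathcal C=core(\mu_0)\times core(\mu_1)$. For $P=(P_0,P_1)\in\mathcal C$ and $t\in[0,1]$, the Bayes risk of a critical region $A$ and the least Bayes risk are

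$$r_t(P,A)=(1-t)P_0(A)+tP_1(A^c),\qquad q_P(t)=\min_{A\subseteq X}r_t(P,A).$$

The same formulas define $r_t(v,A)$ and $q_v(t)$. Clearly $q_P\le q_v$, and both functions vanish at $0$ and $1$. As in [2], the pair $P$ is *least favorable* if $q_P=q_v$. A set $A$ is *$t$-optimal* if $r_t(v,A)=q_v(t)$.

Put $w=P_0+P_1$. We call $y:X\to[0,1]$ a *posterior* of $P$ if $P_0=yw$. Its values are arbitrary where $w$ vanishes. For any posterior,

$$r_t(P,A)=t+\sum_{x\in A}\bigl(y(x)-t\bigr)w(x). \tag{2}$$

The sum is least when it contains all the negative terms and no positive ones. Writing $z_+=\max(z,0)$, we get

$$q_P(t)=r_t\bigl(P,\{y<t\}\bigr)=t-\sum_x\bigl(t-y(x)\bigr)_+w(x). \tag{3}$$

**Proposition 1.** *There is a least favorable pair $Q\in\mathcal C$ with a posterior $f$ such that $\{f<t\}$ is $t$-optimal for every $t\in[0,1]$.*

**Proof.** For $a,b>0$ the function $h(a,b)=ab/(a+b)$ has partial derivatives $(1-s)^2$ and $s^2$, where $s=a/(a+b)$. Given $\varepsilon>0$, let $Q^\varepsilon$ maximize $\sum_x h(P_0(x)+\varepsilon,P_1(x)+\varepsilon)$ over $\mathcal C$, and define $f_\varepsilon:X\to[0,1]$ by

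$$Q_0^\varepsilon+\varepsilon=f_\varepsilon\cdot(Q_0^\varepsilon+Q_1^\varepsilon+2\varepsilon).$$

The derivative at $Q^\varepsilon$ along the segment towards any $P\in\mathcal C$ is nonpositive:

$$\sum_x(1-f_\varepsilon)^2(P_0-Q_0^\varepsilon)+\sum_x f_\varepsilon^2\,(P_1-Q_1^\varepsilon)\le0.$$

By compactness, $(Q^\varepsilon,f_\varepsilon)$ converges to some $(Q,f)$ along a sequence $\varepsilon\to0$, and both displays pass to the limit. The first shows that $f$ is a posterior of $Q$. The second shows that $Q_0$ maximizes $\sum_x(1-f)^2P_0$ over $core(\mu_0)$ and that $Q_1$ maximizes $\sum_x f^2P_1$ over $core(\mu_1)$.

Let $A=\{f<t\}$. Then $A=\{(1-f)^2>(1-t)^2\}$ and $A^c=\{f^2\ge t^2\}$, so Lemma 1 gives $Q_0(A)=v_0(A)$ and $Q_1(A^c)=v_1(A^c)$. By (3),

$$q_v(t)\le r_t(v,A)=r_t(Q,A)=q_Q(t)\le q_v(t),$$

and equality holds throughout. ∎

**Remark 1.** The proof produces a saddle point of the Brier loss $\sum_x(1-f)^2P_0+\sum_x f^2P_1$. The link between maximizing a generalized entropy and such saddle points is the subject of Grünwald and Dawid [6]. Poor [10] solved the corresponding quadratic game for linear smoothing by means of Huber-Strassen theory; here the implication runs the other way. The shift by $\varepsilon$ only serves to assign values to $f$ where $Q_0$ and $Q_1$ both vanish. A shift of this kind is mentioned in [3] as a way to arrange strict monotonicity.

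The rest of this section describes all least favorable pairs and is not needed for Theorem 1. Call $f:X\to[0,1]$ a *minimax posterior* if $\{f<t\}$ is $t$-optimal for every $t\in[0,1]$. One exists by Proposition 1, and $f/(1-f)$ plays the role of the likelihood ratio of the two capacities. Call a set $A$ *tight* for $P$ if $P_0(A)=v_0(A)$ and $P_1(A)=\mu_1(A)$.

**Proposition 2.** *Let $f$ be any minimax posterior. A pair $P\in\mathcal C$ is least favorable iff $f$ is a posterior of $P$ and the sets $\{f<t\}$, $0<t<1$, are tight for $P$.*

**Proof.** For $0<t<1$ and any set $A$ we have

$$q_P(t)\le r_t(P,A)\le r_t(v,A), \tag{4}$$

and the second inequality is an equality iff $A$ is tight. Take $A=\{f<t\}$, so that the right side is $q_v(t)$. If $f$ is a posterior of $P$, the first inequality is an equality by (3). Otherwise $f(x)\ne y(x)$ at some point with $w(x)>0$. By (2), the first inequality is then strict for every $t$ strictly between $f(x)$ and $y(x)$. ∎

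**Corollary 1.** *Let $s_1<\dots<s_m$ be the values of a minimax posterior $f$, and put $B_0=\varnothing$, $B_k=\{f\le s_k\}$. The least favorable pairs are exactly the pairs $(fw,(1-f)w)$, where $w$ is a nonnegative measure such that, for all $k$ and all $A\subseteq B_k\setminus B_{k-1}$,*

$$\begin{aligned}s_k\,w(A)&\le v_0(B_{k-1}\cup A)-v_0(B_{k-1}),\\ (1-s_k)\,w(A)&\ge\mu_1(B_{k-1}\cup A)-\mu_1(B_{k-1}),\end{aligned} \tag{5}$$

*with equality in both lines for $A=B_k\setminus B_{k-1}$.*

**Proof.** By Proposition 2, a least favorable pair has the form $(fw,(1-f)w)$ and every $B_k$ is tight for it. Subtracting the equalities at $B_{k-1}$ from the core inequalities at $B_{k-1}\cup A$ gives (5), with the stated equalities.

Conversely, let $(P_0,P_1)=(fw,(1-f)w)$ satisfy the conditions. The equalities make every $B_k$ tight, so both measures have mass one. For any $E\subseteq X$, (5) and (1) give

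$$P_0\bigl(E\cap(B_k\setminus B_{k-1})\bigr)\le v_0(E\cap B_k)-v_0(E\cap B_{k-1}).$$

Summing over $k$ gives $P_0\le v_0$. The same argument with reversed inequalities gives $P_1\ge\mu_1$. Now apply Proposition 2. ∎

The statements in [2] use the least $t$-optimal sets. These come from a particular minimax posterior.

**Corollary 2.** *For each $t\in[0,1]$ there is a least $t$-optimal set $\underline A_t$, and it is tight for every least favorable pair. There is a minimax posterior $f$ with $\{f<t\}=\underline A_t$ for all $t\in[0,1]$.*

**Proof.** Fix any least favorable pair $Q$. Its tight sets are the zeros of the nonnegative function $v_0(A)-Q_0(A)+Q_1(A)-\mu_1(A)$. This function satisfies (1), so the tight sets are closed under intersection. Let $T_t$ be the least tight set containing $D_t=\{(1-t)Q_0<tQ_1\}$. Like $D_t$, the sets $T_t$ increase with $t$, satisfy $T_0=\varnothing$, and satisfy $T_s=T_t$ for $s$ slightly below $t$. Hence $T_t=\{f<t\}$ for $f(x)=\max\{t\in[0,1]\mid x\notin T_t\}$.

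It remains to show that $T_t$ is the least $t$-optimal set, which is clear for $t=0$. For $0<t<1$, (2) and (4) show that $A$ is $t$-optimal iff it is tight and $D_t\subseteq A\subseteq\{(1-t)Q_0\le tQ_1\}$. Such a set exists, so $T_t$ is the least one.

Finally, $T_1$ is the least $s$-optimal set for $s<1$ near $1$, and it is $1$-optimal by continuity. If $A$ is $1$-optimal, then $v_1(A^c)=0$. Monotonicity and (1) then give $r_s(v,A\cap T_1)\le r_s(v,T_1)$, whence $T_1\subseteq A$. ∎

**Remark 2.** Proposition 1 and Corollary 2 contain [2, Proposition 4]. To obtain [2, Corollary 2], take $f$ from Corollary 2 and divide each line of (5) by its value on the whole block, when that value is nonzero. The chain in [2] also separates off the points with $f(x)=1$ and $v_0(\{x\})=0$, on which both measures vanish.

## 4 Least favorable pairs as minimizers of functionals

For a function $\Phi$ on $[0,1]$ and a pair $P$ with posterior $y$ and $w=P_0+P_1$, let

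$$H(P)=\int_X\Phi\left(\frac{dP_0}{dP_0+dP_1}\right)d(P_0+P_1)=\sum_{x:\,w(x)>0}\Phi(y(x))\,w(x).$$

The next theorem contains [2, Theorem 1], where $\Phi$ is twice continuously differentiable with $\Phi''>0$.

**Theorem 1.** *Let $\mu_0,\mu_1$ be 2-monotone capacities on a finite set, and let $\Phi:[0,1]\to\mathbb R$ be strictly convex. For $Q\in\mathcal C$ the following conditions are equivalent, and some pair satisfies them:*

*1) $Q$ minimizes $H$ over $\mathcal C$;*

*2) $q_P(t)\le q_Q(t)$ for all $P\in\mathcal C$ and all $t\in[0,1]$;*

*3) $Q$ is least favorable.*

**Proof.** Every pair satisfies $q_P\le q_v$, and by Proposition 1 some pair attains equality. So 2) and 3) are equivalent and can be satisfied.

Let $Q$ be any least favorable pair and let $P\in\mathcal C$. Choose nodes $0=t_0<\dots<t_N=1$, $N\ge2$, that include all values of a posterior of $P$ and of a posterior of $Q$. The piecewise linear interpolant of $\Phi$ at these nodes has the form

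$$\alpha+\beta s+\sum_{k=1}^{N-1}c_k(t_k-s)_+,$$

where $c_k>0$ is the jump of its slope at $t_k$. Since $\sum_x w=2$ and $\sum_x yw=1$, formula (3) gives $H(P)=2\alpha+\beta+\sum_k c_k(t_k-q_P(t_k))$, and likewise for $Q$. Therefore

$$H(P)-H(Q)=\sum_{k=1}^{N-1}c_k\bigl(q_Q(t_k)-q_P(t_k)\bigr). \tag{6}$$

All the terms are nonnegative, so $Q$ minimizes $H$.

If $P$ also minimizes $H$, all the terms vanish, so $q_P$ and $q_Q$ agree at every node. By (3), both are affine between consecutive nodes. Hence $q_P=q_Q=q_v$, and $P$ is least favorable. ∎

**Remark 3.** The expansion of a convex function in the functions $(t-s)_+$ is classical [7]. Identity (6) is a finite form of the known representation of divergences by Bayes risks; see [9] and [2, Corollary 3].

The same identity yields [2, Corollaries 4 and 5].

**Corollary 3.** *Let $\Phi:[0,1]\to(-\infty,+\infty]$ be convex and finite on $(0,1)$. Then every least favorable pair $Q$ minimizes $H$ over $\mathcal C$. In the notation of Corollary 1, with $\nu=v_0+\mu_1$ and $\infty\cdot0=0$,*

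$$H(Q)=\sum_{k=1}^m\Phi(s_k)\bigl(\nu(B_k)-\nu(B_{k-1})\bigr).$$

**Proof.** Fix $P$ and the nodes as above, and replace any infinite value of $\Phi$ by a number $M$. For large $M$ all $c_k$ are nonnegative, so (6) gives $H(Q)\le H(P)$ for the modified function. Let $M\to\infty$. The formula holds because $f$ is a posterior of $Q$ and each $B_k$ is tight. ∎

**Example 1.** Take $\Phi(s)=(1-s)\ln\frac{1-s}{s}$, with $\Phi(0)=+\infty$ and $\Phi(1)=0$. Then $H(P)=\sum_x P_1\ln(P_1/P_0)$, so every least favorable pair minimizes the Kullback–Leibler distance over $\mathcal C$. If $\mu_0$ is the uniform distribution, the second member of such a pair maximizes the Shannon entropy over $core(\mu_1)$.

## 5 Concluding remarks

The proof of Theorem 1 uses 2-monotonicity only in the greedy inequality of Lemma 1. The optimal tests for different $t$ need not be fitted together, because they arise as level sets of one function. The measures need not be fitted to that function, because they arise with it. One first-order condition thus replaces both the block construction of [2] and the transposition argument of [3].

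The argument is confined to finite spaces, whereas [8] covers Polish spaces. We have not revisited the search algorithm of [2, Lemma 4]. The paper [1] was available to us only in abstract, so we make no detailed comparison with its proof.
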